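\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm,float,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\X}{\tilde{\bm X}}
\newcommand{\y}{\tilde{\bm y}}
\newcommand{\z}{\tilde{\bm z}}
\newcommand{\yh}{\hat{\bm y}}
\newcommand{\sh}{\hat{\bm\sigma}}
\newcommand{\x}{\bm x}
\newcommand{\rh}{\hat\rho}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\KL}{KL}

\title{The Price of Off-the-Shelf Uncertainty Sets:\\
Tight Bounds for Robust Shortest Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An uncertainty set built from the loss of a machine learning model can be
calibrated once and reused in many optimization problems. With $m$ uncertain
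parameters, the guarantees of Bertsimas and Boucher call for a squared radius of
order at least $m$, even when the model is exactly right. We determine how far
this can be lowered if the probability of violation must be at most
$\alpha\le0.1$ for every distribution and every shortest path network with $m$
arcs. On a correctly specified Gaussian benchmark with $N\ge1/\alpha$ validation
points, the best median squared radius is, up to absolute constants,
\[
\log\frac1\alpha+m\min\Big\{1,\frac{\log m}{\alpha N}\Big\}.
\]
The lower bound holds even under conditional independence. On a second
benchmark, with widely separated predictions, it extends to sets of any shape.
The rule that attains it takes exponential time, and we show that efficient
rules face a barrier. A valid radius computed from polynomially many statistical
queries has square $\Omega(m)$ on the first benchmark. A valid polynomial-time
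radius with square $o(m)$ there would allow noisy $d$-sparse parities to be
learned in polynomial time, with an exponent independent of $d$.
\end{abstract}

\section{Introduction}

A prediction model is often trained once and then feeds many optimization
problems. Suppose that covariates $\bm X$ are used to predict the parameters
$\bm y\in\mathbb R^m$ of a constraint $g(\bm y,\x)\le0$. Given predicted means
$\yh(\bm X)$ and standard deviations $\sh(\bm X)$, Bertsimas and Boucher (2025)
\cite{BB} enforce the constraint over a sublevel set of the model's loss:
\begin{equation}\label{eq:robust}
g(\bm y,\x)\le0,\quad\forall\bm y\in\UU_\rho(\bm X)=
\Big\{\bm y\ \Big|\ \Big\|\frac{\bm y-\yh(\bm X)}{\sh(\bm X)}\Big\|_2\le\rho\Big\}.
\end{equation}
This set does not refer to the problem in which it is used, so it can be taken
off the shelf. It remains to choose $\rho$ so that the constraint is violated
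with probability at most $\alpha$.

If the parameters are known to be independent and Gaussian with the predicted
moments, then $\rho^2=2\log(1/\alpha)$ suffices for concave $g$ in any
dimension. See Ben-Tal and Nemirovski (2000) \cite{BTN} and Bertsimas et al.\
(2021) \cite{BHP} for guarantees of this type. A trained model comes with no
such promise, and the radius has to be justified with validation data.

Bertsimas and Boucher give two ways to do so. Their Theorem 3.1 uses an order
statistic of the validation losses, so that the set covers $\bm y$ with
probability $1-\alpha$. Hong et al.\ (2021) \cite{HHL} and Johnstone and Cox
(2021) \cite{JC} also calibrate by coverage. Their Theorem 3.2 bounds the
probability of violation directly, assuming that the components of $\bm y$ are
independent and sub-Gaussian given the covariates. This bound includes a
correction for the bias of the model, and its sharper form requires
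$\rho^2\ge L$, where $L$ is the expected total loss. A model with correct means
and variances has $L=m$. Both routes therefore pay for the dimension even when
the model is exactly right. We ask how much of this price is necessary.

When the downstream problem is known in advance, one can count its violations
on the validation set. Stratigakos et al.\ (2026) \cite{SWSP} do this for robust
power system scheduling, and Thind et al.\ (2026) \cite{TSLY} for learned
constraints with a given distribution of objectives. The resulting guarantee is
tied to the problem on which it was calibrated. We study a radius that must
serve a whole class of problems. We take the class of all shortest path
problems, one of the three applications in \cite{BB}.

The closest results on such uniform guarantees concern other quantities. Zhao et
al.\ (2021) \cite{ZKSME} verify, with polynomially many samples, that a
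multiclass predictor is calibrated for all decision makers with few actions.
Gopalan et al.\ (2024) \cite{GHR} show that this task is computationally hard,
assuming that random constraint satisfaction problems are hard to refute.
M\"uller et al.\ (2025) \cite{MLB} study when the best risk in a model class
admits a nontrivial distribution-free lower bound. To our knowledge, no earlier
work gives matching bounds on the radius for a class of combinatorial problems,
or shows that a small valid radius is hard to compute.

\subsection{Contributions}

We consider rules that are valid for every distribution and every network with
$m$ arcs. For $\alpha\le0.1$ and $N\ge1/\alpha$ validation points, we compare
them with the quantity
\begin{equation}\label{eq:R}
R=\log\frac1\alpha+m\min\Big\{1,\frac{\log m}{\alpha N}\Big\}.
\end{equation}
We obtain the following results.
\begin{enumerate}
\item We give a valid rule that never exceeds the coverage radius by more than
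a grid step, and whose median squared radius is $O(R)$ when the residuals are
standard Gaussian.
\item We prove that every valid rule has median squared radius $\Omega(R)$ on a
Gaussian benchmark. This remains true under the independence and sub-Gaussian
hypotheses of \cite{BB}.
\item On a second benchmark, with widely separated predictions, we show that no
uncertainty set of any shape improves the worst-case price of robustness of our
ellipsoid by more than a constant factor.
\item On the first benchmark, we show that a valid radius based on polynomially
many statistical queries has square $\Omega(m)$. We also show that no valid
polynomial-time rule reaches $o(m)$, unless noisy sparse parities can be learned
with an exponent independent of the sparsity.
\end{enumerate}
Thus the order $m$ in \cite{BB} is statistically wasteful as soon as
$\alpha N\gg\log m\,$ and $\log(1/\alpha)\ll m$, yet it is the right order for
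efficient rules in the two senses above. The upper bound combines known tools.
The main contribution is the family of networks behind the lower bounds.

Section \ref{sec:upper} presents the rule, Section \ref{sec:lower} the
statistical lower bounds, and Section \ref{sec:comp} the computational ones.
Section \ref{sec:num} evaluates the upper bound numerically.

\subsection{Notations and Definitions}

Vectors are in bold, and division of vectors is entrywise. We write
$[m]=\{1,\dots,m\}$. Logarithms are natural, $\varphi$ is the standard normal
density and $\bar\Phi$ is its upper tail. All maps are assumed measurable. The
predictors $\yh$ and $\sh>0$ are fixed. A random observation is $(\X,\y)$, and
its residual is $\z=(\y-\yh(\X))/\sh(\X)$. The validation set $S$ consists of
$N$ independent observations.

\medbreak\noindent\textbf{Valid rules.}
A \emph{downstream problem} $\theta$ consists of a real-valued constraint
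function $g_\theta$ and, for each $\bm X$ and $\rho$, a decision
$\x_\theta(\bm X,\rho)$ that satisfies (\ref{eq:robust}). Its probability of
violation is
\[
v_\theta(\rho)=\PP\big(g_\theta(\y,\x_\theta(\X,\rho))>0\big),
\qquad v_\theta(\infty)=0 .
\]
A \emph{rule} maps $S$, possibly at random, to a radius $\rh\in[0,\infty]$. It
is \emph{valid} for a class $\Theta$ if
\begin{equation}\label{eq:valid}
\EE\,v_\theta(\rh)\le\alpha\quad
\text{for every $\theta\in\Theta$ and every distribution of $(\X,\y)$.}
\end{equation}
As in \cite[Theorem 3.1]{BB}, this averages over the validation set and the new
observation. The rule knows the predictors and $\Theta$, but it does not know
which $\theta$ will be solved.

\medbreak\noindent\textbf{Networks.}
A \emph{network} $G$ is a directed multigraph with arcs labeled by $[m]$, an
origin, and a distinct destination that can be reached from the origin. Its
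downstream problem is
\begin{equation}\label{eq:sp}
\min_{\x,t}\ t\quad\text{s.t.}\quad
\bm y^\top\x\le t\ \ \forall\bm y\in\UU_\rho(\bm X),\qquad
\x\in\{0,1\}^m\text{ is a simple origin--destination path,}
\end{equation}
with ties broken lexicographically. A violation means that the realized cost of
the chosen path exceeds $t$. The arcs have at most $2m$ endpoints. Calling the
origin $1$ and the destination $2$, we see that there are at most $(2m)^{2m}$
different problems (\ref{eq:sp}).

\medbreak\noindent\textbf{The benchmark.}
Let $\X=(\tilde X_0,\tilde X_1,\dots,\tilde X_m)$ have independent components,
with $\tilde X_0$ uniform on the circle $[0,1)$ and the others standard normal.
Let $\hat y_e(\bm X)=X_e$ and $\hat\sigma_e=1$ for $e\in[m]$. Under the
\emph{benchmark} distribution $\PP_0$, the residual $\z$ is standard normal and
independent of $\X$. The model is then exactly right, but the rule is not told
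so.

\section{Calibrating Against All Downstream Problems}\label{sec:upper}

Let $\Theta$ contain $K$ problems. Suppose that $\alpha\in(0,1)$ and
$s=\lfloor\alpha(N+1)\rfloor\ge1$, and fix a step $\eta\in(0,1]$. We
\emph{reject} a radius $\rho\in\{\eta,2\eta,\dots\}$ if some $\theta\in\Theta$,
solved with radius $\rho$, is violated on at least $s$ validation points. Let
$\rh$ be the smallest grid point such that neither it nor any larger grid point
is rejected.

Let $\rho_{\rm cov}$ be the $s$th largest norm of a validation residual. This is
the coverage radius of \cite[Theorem 3.1]{BB}.

\begin{theorem}\label{thm:upper}
The rule above has the following properties.
\begin{enumerate}
\item[(a)] It always satisfies $\rh\le\rho_{\rm cov}+\eta$.
\item[(b)] It is valid for $\Theta$.
\item[(c)] Suppose that each $g_\theta$ is concave in $\bm y$ and that, for some
$b\ge0$, almost surely
\begin{equation}\label{eq:subg}
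\EE\big[\exp(\bm u^\top\z)\,\big|\,\X\big]\le
\exp\big(b\|\bm u\|_2+\tfrac12\|\bm u\|_2^2\big),
\quad\forall\bm u\in\mathbb R^m .
\end{equation}
Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:upper}
\rh\le b+\eta+\sqrt{2\log\frac{eN}{s}+\frac2s\log\frac{2K}{\eta\delta}} .
\end{equation}
\end{enumerate}
\end{theorem}

Condition (\ref{eq:subg}) holds if, given $\X$, the components of $\z$ are
independent and sub-Gaussian with variance proxy $1$, and the bias
$\EE[\z\,|\,\X]$ has norm at most $b$. The rule uses neither this condition nor
the value of $b$. It pays for the actual bias, whereas the correction in
\cite{BB} is the total loss. Scanning the grid from above is the device of Bates
et al.\ (2021) \cite{BALMJ} and Angelopoulos et al.\ (2021) \cite{LTT} for risk
control; see also \cite{SWSP}.

\begin{proof}
(a) A violation at radius $\rho$ requires a residual of norm greater than
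$\rho$. Hence every rejected radius is smaller than $\rho_{\rm cov}$.

(b) Fix $\theta$ and $p\in(0,1)$. Since
$v_\theta(\rho)\le\PP(\|\z\|_2>\rho)\to0$, only finitely many grid points have
$v_\theta(\rho)>p$. If there are none, then $v_\theta(\rh)\le p$. Otherwise, let
$\rho_p$ be the largest. If $v_\theta(\rh)>p$, then $\rh\le\rho_p$, so $\rho_p$
is not rejected. In that case $\theta$ has fewer than $s$ violations at
$\rho_p$. This count is binomial with success probability greater than $p$, and
therefore
\[
\EE\,v_\theta(\rh)=\int_0^1\PP\big(v_\theta(\rh)>p\big)\,dp
\le\sum_{i=0}^{s-1}\binom Ni\int_0^1p^i(1-p)^{N-i}\,dp=\frac s{N+1}\le\alpha .
\]

(c) Given $\X$, the residuals that violate the constraint form a convex set
disjoint from the ball of radius $\rho$. By separation, this set lies in a
halfspace $\{\bm u^\top\bm z\ge\rho\}$ with $\|\bm u\|_2=1$. Chernoff's bound
gives $v_\theta(\rho)\le e^{-(\rho-b)^2/2}$ for $\rho\ge b$. Such a grid point
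is thus rejected with probability at most
\[
K\binom Ns e^{-s(\rho-b)^2/2}\le K\Big(\frac{eN}s\Big)^se^{-s(\rho-b)^2/2}.
\]
Let $r\ge1$ be the square root in (\ref{eq:upper}). We have
\[
\sum_{j\ge0}e^{-s(r+j\eta)^2/2}\le\frac{e^{-sr^2/2}}{1-e^{-\eta}}
\le\frac2\eta\,e^{-sr^2/2}.
\]
Hence some grid point $\rho\ge b+r$ is rejected with probability at most
$\delta$.
\end{proof}

\begin{corollary}\label{cor:upper}
There is an absolute constant $C$ with the following property. For $m\ge2$,
$\alpha\in(0,0.1]$ and $N\ge1/\alpha$, some rule valid for all networks with $m$
arcs satisfies $\PP(\rh^2\le CR)\ge1/2$ whenever $\z$ is standard normal and
independent of $\X$.
\end{corollary}

\begin{proof}
Take $\eta=1$, and note that $s\ge\alpha N/2$. If $\alpha N\ge\log m$, apply
(\ref{eq:upper}) with $b=0$, $\delta=1/2$ and $\log K\le2m\log(2m)$. Otherwise,
use (a). Since $\EE\exp(\|\z\|_2^2/4)=2^{m/2}$, the choice
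$u=2m\log2+4\log(4e/\alpha)$ gives
\[
\PP(\rho_{\rm cov}^2>u)\le\binom Ns\big(2^{m/2}e^{-u/4}\big)^s
\le\Big(\frac{2e}\alpha\,2^{m/2}e^{-u/4}\Big)^s\le\frac12 .\qedhere
\]
\end{proof}

\section{Deriving Lower Bounds}\label{sec:lower}

The proof above takes a union bound over all networks, which may seem crude. We
now show that it loses only a constant factor. As in other impossibility results
for distribution-free inference \cite{MLB}, we build unsafe distributions whose
mixture is hard to distinguish from a safe one. Here, the unsafe direction must
be the one that a shortest path computation actually selects.

\subsection{Hiding a Bias in a Network}

Fix an integer $d\ge2$, suppose that $m\ge2d+2$, and let
$n=\lfloor m/(2d+2)\rfloor$. Rename $2n(d+1)$ of the arcs as pairs $(l,k)$, with
\emph{level} $l\in\{0,\dots,d\}$ and index $k\in[2n]$. For a tuple
$\tau=(\tau_1,\dots,\tau_d)$ of permutations of $[2n]$, let
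\[
T_j=\{(l,\tau_l(j))\mid l\in[d]\},\qquad j\in[2n].
\]
The network $G_\tau$ is a series of \emph{bundles} of parallel arcs. Bundle $j$
consists of the arc $(0,j)$ and its $d$ competitors $T_j$. Each remaining arc is
a bundle by itself.

A path takes one arc from each bundle, so all paths have the same Euclidean
norm. For every $\rho$, the solution of (\ref{eq:sp}) is therefore the path
$\x^0$ that takes the arc of lowest predicted cost in each bundle. Its value
satisfies $t\le\yh^\top\x^0+\rho\sqrt m$.

For a set $T$ of arcs, let $\chi_T(\bm X)=\prod_{e\in T}\sgn(X_e)$. Fix
$\gamma\in(0,1]$ and an interval $I$ of the circle with length
$\beta\in[4\alpha,1]$. We define a distribution $\PP_\tau$ as follows. The
covariates have the same law as in the benchmark. Given the covariates, the
residuals are independent. For $j\le n$, the residual of arc $(0,j)$ has density
\begin{equation}\label{eq:tilt}
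\varphi(z)\big(1+\gamma\,\bm1\{X_0\in I\}\,\chi_{T_j}(\bm X)\sgn(z)\big).
\end{equation}
All other residuals are standard normal. In particular, bundles $n+1,\dots,2n$
are unbiased.

The density (\ref{eq:tilt}) changes only the sign of a residual. Under
$\PP_\tau$, as under $\PP_0$, the losses $\tilde z_e^2$ are independent
$\chi^2_1$ variables given $\X$. The residuals are thus conditionally
independent and sub-Gaussian, and the conditional expected total loss is exactly
$m$. \emph{All our lower bounds use validity only for these distributions.}

The first proposition shows that the small biases add up along the chosen path.

\begin{proposition}\label{prop:drift}
Let $a_d=2^{-d-4}(d+1)^{-2}$ and $r=a_d\gamma\sqrt m$. For every $\tau$,
\begin{equation}\label{eq:drift}
\PP_\tau\big(\z^\top\x^0>r\sqrt m\ \big|\ \tilde X_0\in I\big)\ge1-r^{-2}.
\end{equation}
Consequently, if $r\ge2$, every rule valid for all networks satisfies
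$\PP_\tau(\rh\le r)\le1/3$.
\end{proposition}

\begin{proof}
Condition on $\tilde X_0\in I$. The contributions of the bundles to
$\z^\top\x^0$ are independent, and each has second moment $1$. The variance of
the sum is therefore at most $m$. An unbiased bundle contributes mean zero.
Bundle $j\le n$ contributes mean $\gamma\kappa\sqrt{2/\pi}$, where
\[
\kappa=\EE\big[\bm1\{(0,j)\text{ is chosen}\}\,\chi_{T_j}(\X)\big].
\]
If $\tilde w$ is standard normal, then
$\EE[\sgn(\tilde w)\bm1\{\tilde w>u\}]=\bar\Phi(|u|)$ for every real $u$.
Moreover, $\bar\Phi(|\tilde X_{(0,j)}|)$ is uniform on $[0,1/2]$. Hence
\[
\kappa=\EE\big[\bar\Phi(|\tilde X_{(0,j)}|)^d\big]=\frac{2^{-d}}{d+1}.
\]
Since $n\ge m/(4d+4)$ and $\sqrt{2/\pi}\ge1/2$, the mean of $\z^\top\x^0$ is at
least $2a_d\gamma m=2r\sqrt m$. Chebyshev's inequality gives (\ref{eq:drift}).

If $r\ge2$, then on $G_\tau$ every radius $\rho\le r$ has probability of
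violation at least $3\beta/4\ge3\alpha$. The last claim follows from
(\ref{eq:valid}).
\end{proof}

The second proposition shows that the biases are hard to detect when $\tau$ is
unknown. It applies the classical second moment method to one arc at a time.

\begin{proposition}\label{prop:kl}
Let $\tau$ be random. Suppose that for each $j\le n$, given $T_1,\dots,T_{j-1}$,
the set $T_j$ is uniform on a family of at least $M$ sets. Let $\bar\PP$ be the
law of $S$ obtained by drawing $\tau$ and then $N$ observations from $\PP_\tau$.
Then
\[
\KL\big(\bar\PP\,\big\|\,\PP_0^{\otimes N}\big)\le
\frac nM\exp(\beta\gamma^2N).
\]
\end{proposition}

\begin{proof}
Let $\bm X^1,\dots,\bm X^N$ be the validation covariates, and let
$\bm w_j\in\mathbb R^N$ collect the validation residuals of arc $(0,j)$. The
covariates have the same law under both measures. The residuals other than
$\bm w_1,\dots,\bm w_n$ are independent standard normal variables under both.

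By the chain rule, the divergence is a sum over $j\le n$. The $j$th term is the
expected divergence, from the standard normal law, of the law of $\bm w_j$ given
the covariates and $\bm w_1,\dots,\bm w_{j-1}$. By convexity, this term can only
increase if we also condition on $T_1,\dots,T_{j-1}$. Given these sets, $T_j$ is
independent of the covariates and of $\bm w_1,\dots,\bm w_{j-1}$. The
conditional density of $\bm w_j$ relative to the standard normal law is then
\[
\Lambda(\bm w)=\EE_T\prod_{i=1}^N
\big(1+\gamma\,\bm1\{X^i_0\in I\}\,\chi_T(\bm X^i)\sgn(w_i)\big),
\]
where $T$ has the conditional law of $T_j$.

Since $\Lambda\log\Lambda\le\Lambda^2-\Lambda$, the $j$th term is at most
$\EE\Lambda^2-1$, where $\bm w$ is now standard normal and independent of the
covariates. Fix $T_1,\dots,T_{j-1}$, which are independent of the covariates,
and let $T'$ be an independent copy of $T$. The functions $\chi_T$ are
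orthonormal and independent of $\tilde X_0$, so
\[
\EE\Lambda^2-1=\EE_{T,T'}\big(1+\beta\gamma^2\bm1\{T=T'\}\big)^N-1
\le\frac{\exp(\beta\gamma^2N)}M .
\]
Summing over $j$ completes the proof.
\end{proof}

If $\tau$ is uniform, then more than $n$ arcs of each level are still free when
$T_j$ is drawn, and we can take $M=n^d$. A single competitor would not be
enough, since $n/M$ would not tend to zero. Two competitors give the extra
factor $1/n$ that produces the $\log m$ in (\ref{eq:R}).

\subsection{Lower Bound on the Radius}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For $m\ge2$,
$\alpha\in(0,0.1]$ and $N\ge1$, every rule valid for all networks with $m$ arcs
satisfies
\[
\PP_0(\rh^2\le cR)<\tfrac12 .
\]
\end{theorem}

Together with Corollary \ref{cor:upper}, this determines the best radius up to a
constant factor. For fixed $\alpha$, there are three regimes.
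\begin{enumerate}
\item If $N\lesssim\log m$, the coverage radius is optimal up to a constant.
\item If $\log m\lesssim N\lesssim m\log m$, the best squared radius is of order
$m\log m/N$.
\item A radius that is bounded as $m$ grows is attainable if and only if
$N\gtrsim m\log m$.
\end{enumerate}

\begin{proof}
Define $r_0$ by $\bar\Phi(r_0)=3\alpha$. Under $\PP_0$, every network has
$v(\rho)=\bar\Phi(\rho)$, so validity gives $\PP_0(\rh\le r_0)\le1/3$. The ratio
$r_0^2/\log(1/\alpha)$ is positive and continuous on $(0,0.1]$, and it tends to
$2$ as $\alpha\to0$. It is thus bounded below by a positive constant.

Now set
\begin{equation}\label{eq:par}
d=2,\qquad\beta=4\alpha,\qquad
\gamma^2=\min\Big\{1,\frac{\log m}{8\alpha N}\Big\},\qquad
r=a_2\gamma\sqrt m .
\end{equation}
Then $R\le C'\max\{r_0,r\}^2$ for an absolute constant $C'$. If $r<5$, or if $m$
is below an absolute constant, then $R=O(r_0^2)$ and we are done. It therefore
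suffices to show that $\PP_0(\rh\le r)<1/2$ when $r\ge5$ and $m$ is large.

Draw $\tau$ uniformly. Proposition \ref{prop:drift} gives
$\bar\PP(\rh\le r)\le1/3$. Since $\beta\gamma^2N\le\frac12\log m$ and
$n\ge m/12$, Proposition \ref{prop:kl} bounds the divergence by
$\sqrt m/n\le12/\sqrt m$. By Pinsker's inequality,
\[
\PP_0(\rh\le r)\le\tfrac13+\sqrt6\,m^{-1/4},
\]
which is less than $1/2$ for large $m$.
\end{proof}

\subsection{Lower Bound for Sets of Any Shape}

One might hope to do better with another loss, or by using the validation data
to move and reshape the set. A \emph{set rule} maps $S$ and the new covariates,
possibly at random, to any nonempty set $\UU\subset\mathbb R^m$. Write
$h(\x)=\sup_{\bm y\in\UU}\bm y^\top\x$. On a network $G$, let $\x_G$ be a path
that minimizes $h$, and let $t_G=h(\x_G)$. The set rule is valid if
$\PP(\y^\top\x_G>t_G)\le\alpha$ for every network and every distribution.

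Let $\OPT_G$ be the lowest predicted cost of a path. We compare sets through
their price of robustness $t_G-\OPT_G$. For the \emph{second benchmark}, take
$d=2$, keep the laws of $\X$ and $\z$, and change only the predicted means:
\[
\hat y_{(l,k)}(\bm X)=l\,m\sgn(X_{(l,k)}),\qquad
\hat y_e(\bm X)=0\ \text{ on the remaining arcs.}
\]
In this subsection, $\PP_0$ and $\PP_\tau$ refer to this predictor.

\begin{theorem}\label{thm:sets}
There is an absolute constant $c>0$ with the following property. For $m\ge6$,
$\alpha\in(0,0.1]$, $N\ge1$ and every valid set rule, there is a network $G$
such that, on the second benchmark,
\[
\PP_0\big(t_G-\OPT_G\le c\sqrt{mR}\big)<\tfrac12 .
\]
\end{theorem}

An ellipsoid of radius $\rh$ has $t_G-\OPT_G\le\rh\sqrt m$ on every network.
For $N\ge1/\alpha$, Corollary \ref{cor:upper} therefore matches this bound. The
additional difficulty in the proof is that a general set can be elongated in the
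direction of $\x^0$. We must show that the validation data do not reveal that
direction.

\begin{proof}
Paths of $G_\tau$ have $m-4n\ge m/3$ arcs. Under $\PP_0$, given $S$, $\X$ and
$\UU$, the cost of $\x_G$ is normal with mean at least $\OPT_G$ and variance
$m-4n$. Hence validity gives
\[
\PP_0\big(t_G-\OPT_G\le r_0\sqrt{m/3}\big)\le\tfrac13
\]
for every $G=G_\tau$. Take the parameters (\ref{eq:par}). As in the proof of
Theorem \ref{thm:lower}, it remains to find $G$ with
$\PP_0(t_G-\OPT_G\le r\sqrt m)<1/2$ when $r\ge5$ and $m$ is large. Below, the
$o(1)$ terms depend only on $m$.

The predicted costs within a bundle now differ by at least $m$. Arc $(0,j)$
belongs to the predicted shortest path $\x^0$ exactly when both its competitors
have positive signs. Thus $\kappa=1/4$, which exceeds its value in Proposition
\ref{prop:drift}, and (\ref{eq:drift}) still holds.

\smallskip\noindent\emph{Step 1: two experiments.}
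Draw $\tau$ uniformly, and rotate $I$ uniformly on the circle. Draw the new
observation from $\PP_\tau$ conditioned on $\tilde X_0\in I$. Draw $S$
independently, from $\PP_\tau$ in experiment $\mathbb Q_1$ and from $\PP_0$ in
experiment $\mathbb Q_0$. With $G=G_\tau$, consider the events
\[
\mathcal E=\{h(\x^0)\le\OPT_G+r\sqrt m\},\qquad
\mathcal F=\{\z^\top\x^0>r\sqrt m,\ \|\z\|_\infty<m/2\}.
\]
On $\mathcal F$, the path $\x^0$ is also shortest for the realized costs. On
$\mathcal E\cap\mathcal F$, we therefore have
\[
\y^\top\x_G\ge\y^\top\x^0>\OPT_G+r\sqrt m\ge h(\x^0)\ge t_G .
\]
Validity for each $\tau$ and $I$ gives
$\beta\,\mathbb Q_1(\mathcal E\cap\mathcal F)\le\alpha$. By (\ref{eq:drift}) and
the normal tail bound, $\mathbb Q_1(\mathcal F^c)\le1/25+o(1)$. Hence
$\mathbb Q_1(\mathcal E)\le0.29+o(1)$.

\smallskip\noindent\emph{Step 2: revealing the path.}
The \emph{type} of bundle $j\in[2n]$ is the pair of signs of the new covariates
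on $T_j$. Give each arc of $T_j$ the type of its bundle. Let $\mathcal H$
consist of $I$, the new covariates, the type of each bundle, and the type of
each arc of levels $1$ and $2$. Then $\mathcal H$ determines $\x^0$ and
$\OPT_G$, and it has the same law in both experiments.

Given $\mathcal H$, the only constraint on $\tau_1$ and $\tau_2$ is that they
map bundles to arcs of the same type. They are independent and uniform among
such permutations. The types of the bundles are independent and uniform on four
values. With probability $1-o(1)$, each type thus occurs at least $n/8$ times
among bundles $n+1,\dots,2n$. On this event, at least $n/8$ arcs of each level
and type are free whenever a set $T_j$ with $j\le n$ is drawn.

Proposition \ref{prop:kl} then applies conditionally on $\mathcal H$, with
$M=(n/8)^2$. It bounds the divergence between the two conditional laws of $S$ by
$64\sqrt m/n=o(1)$. The event $\mathcal E$ is determined by $S$, $\mathcal H$
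and the randomness of the rule. Pinsker's inequality gives
$\mathbb Q_0(\mathcal E)\le0.29+o(1)$.

\smallskip\noindent\emph{Step 3: the robust value.}
Under $\mathbb Q_0$, the rotation of $I$ makes $\tilde X_0$ uniform. The pair
$(S,\X)$ thus has its benchmark law and is independent of $\tau$. Hence some
fixed $G=G_\tau$ has $\PP_0(\mathcal E)\le0.29+o(1)$.

Let $\mathcal E'=\{t_G\le\OPT_G+r\sqrt m\}$. On
$\mathcal E'\setminus\mathcal E$ we have $\x_G\ne\x^0$. Since $r\sqrt m\le m/2$,
this implies
\[
\yh^\top\x_G\ge\OPT_G+m\ge t_G+m/2 .
\]
Under $\PP_0$, a violation then has conditional probability at least
$1-\bar\Phi(\sqrt m/2)$. Validity gives
$\PP_0(\mathcal E'\setminus\mathcal E)\le0.1+o(1)$. Altogether,
$\PP_0(\mathcal E')\le0.39+o(1)$, which is less than $1/2$ for large $m$.
\end{proof}

\section{Taking Computation into Account}\label{sec:comp}

The rule of Section \ref{sec:upper} examines every network. We now show that
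larger bundles hide the bias from efficient rules, even when $N$ is far above
$m\log m$. We return to the first benchmark and to rules that output a radius.

Throughout this section, $\beta=1$, $\gamma=1/2$ and $r=a_d\sqrt m/2$. For
$0\le j\le n$, let $\PP_\tau^j$ apply (\ref{eq:tilt}) only to the arcs
$(0,1),\dots,(0,j)$. It depends on $\tau$ only through $T_1,\dots,T_j$, and we
have $\PP^0_\tau=\PP_0$ and $\PP_\tau^n=\PP_\tau$. Both proofs pass through
these distributions one step at a time, as in the hybrid argument from
cryptography.

\subsection{Guarantees Based on Expectations}

The bounds in \cite[Theorem 3.2]{BB} are expressed through a few expectations.
One could try to improve them by adding more, such as correlations between
residuals and predictions. The statistical query model of Kearns (1998)
\cite{Kearns} formalizes this approach.

A \emph{$Q$-query rule} chooses at most $Q$ functions $\phi(\bm X,\bm y)$ with
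values in $[-1,1]$, adaptively and possibly at random. It is told each
expectation with an error of at most $1/Q$, and it then returns a radius. It is
valid if (\ref{eq:valid}) holds for every way of answering within this
tolerance. Its computing time is not restricted.

\begin{theorem}\label{thm:sq}
For every $A\ge1$, there are $c_A>0$ and $m_A$ with the following property. Let
$m\ge m_A$, $\alpha\in(0,0.1]$ and $Q\le m^A$. Every $Q$-query rule valid for
all networks with $m$ arcs, when given the exact expectations under $\PP_0$,
returns $\rh^2>c_Am$ with probability greater than $1/2$.
\end{theorem}

The orthogonality step in the proof is the one used for parities by Kearns
\cite{Kearns} and Blum et al.\ (1994) \cite{BFJKMR}.

\begin{proof}
Fix an integer $d>4A+2$, and let $m$ be large enough that $r\ge2$. Draw $\tau$
uniformly. For a fixed query $\phi$, the change in its expectation from
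$\PP_\tau^{j-1}$ to $\PP_\tau^j$ is
\[
\Delta_j=\tfrac12\,\EE_{\PP_\tau^{j-1}}
\big[\phi\cdot\chi_{T_j}(\X)\sgn(\tilde z_{(0,j)})\big].
\]
Fix $T_1,\dots,T_{j-1}$. As $T$ varies, the functions
$\chi_T(\X)\sgn(\tilde z_{(0,j)})$ are orthonormal under $\PP^{j-1}_\tau$, and
$T_j$ is uniform on at least $n^d$ sets. Bessel's inequality gives
$\EE_\tau\Delta_j^2\le n^{-d}$. Therefore,
\[
\EE_\tau\big|\EE_{\PP_\tau}\phi-\EE_{\PP_0}\phi\big|\le n^{1-d/2}.
\]

Run the rule with the exact answers under $\PP_0$. Its queries do not depend on
$\tau$. By Markov's inequality and a union bound, all the answers are within
$1/Q$ of the expectations under $\PP_\tau$, except with probability at most
$Q^2n^{1-d/2}=o(1)$.

Under $\PP_\tau$, answer each query with $\EE_{\PP_0}\phi$ if this is within the
tolerance, and with $\EE_{\PP_\tau}\phi$ otherwise. By validity and Proposition
\ref{prop:drift}, this run returns $\rh\le r$ with probability at most $1/3$.
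The two runs coincide with probability $1-o(1)$. The theorem follows with
$c_A=a_d^2/4$.
\end{proof}

\subsection{Polynomial-Time Rules}

In the \emph{noisy $d$-parity problem}, there is an unknown set $T\subset[n]$ of
size $d$. An example is a pair $(\bm\xi,w)$, where $\bm\xi$ is uniform on
$\{\pm1\}^n$ and $w$ is $\prod_{i\in T}\xi_i$, flipped with probability $1/4$.
The goal is to recover $T$ from independent examples. The algorithm of Valiant
(2015) \cite{Valiant} takes time about $n^{0.8d}$, and it is a standard
conjecture that the exponent must grow with $d$. See Feldman et al.\ (2009)
\cite{FGKP} for the consequences of a faster algorithm in learning theory.

A \emph{polynomial-time rule} is a randomized algorithm that, given $m$,
requests polynomially many validation points, reads them to polynomially many
bits, and returns a radius in time polynomial in $m$.

\begin{theorem}\label{thm:poly}
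Fix $\alpha\in(0,0.1]$. Suppose that a polynomial-time rule is valid for all
networks with $m$ arcs, for every $m$, and that $\rh^2/m\to0$ in probability
under $\PP_0$. Then there is a constant $A$ such that, for every $d\ge2$, the
noisy $d$-parity problem can be solved in time $O_d(n^A)$ with probability at
least $2/3$.
\end{theorem}

\begin{proof}
Fix $d$ and let $m=(2d+2)n$. We may assume that $n$ is large, since exhaustive
search handles the other cases. Let $q_j$ be the probability that $\rh\le r$
when $\tau$ is uniform and $S$ is drawn from $\PP^j_\tau$. By assumption
$q_0\to1$, while $q_n\le1/3$ by Proposition \ref{prop:drift}. Hence
$q_0-q_n\ge1/2$ for large $n$.

\smallskip\noindent\emph{Step 1: a test.}
Consider examples $(\bm\xi,w)$ in which $\bm\xi$ is a uniform $d\times n$ array
of signs. In the \emph{planted} case, $w$ is the noisy product of $d$ unknown
entries, one from each row. In the \emph{null} case, $w$ is an independent
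uniform sign.

Choose $j$ uniformly in $[n]$, and draw $T_1,\dots,T_{j-1}$ as for a uniform
$\tau$. For each $l$, map the $n$ entries of row $l$ to the free arcs of level
$l$ by a uniformly random injection. With these choices fixed, turn each example
into a validation point as follows.
\begin{itemize}
\item The covariates of the arcs in the image take their signs from $\bm\xi$.
Their absolute values and all other covariates are drawn afresh.
\item The residuals of $(0,1),\dots,(0,j-1)$ are drawn from (\ref{eq:tilt}).
\item The residual of $(0,j)$ is $w$ times the absolute value of a fresh
standard normal variable. All other residuals are standard normal.
\end{itemize}
Run the rule, and accept if $\rh\le r$.

In the null case, the sample is drawn from $\PP_\tau^{j-1}$. In the planted
case, the image of the unknown entries is a uniform choice of one free arc per
level, so it has the law of $T_j$. The residual of $(0,j)$ then has density
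(\ref{eq:tilt}), and the sample is drawn from $\PP_\tau^j$. Whatever the unknown
entries are, the two acceptance probabilities differ by
\[
\frac1n\sum_{j=1}^n(q_{j-1}-q_j)\ge\frac1{2n}.
\]
The rounded data can be generated from random bits in polynomial time, with an
exponentially small error in total variation. The null case can also be
simulated without any examples. By Hoeffding's inequality, $O(n^3)$ runs
therefore decide between the two cases with error probability $e^{-\Omega(n)}$.

\smallskip\noindent\emph{Step 2: recovery.}
In planted examples, replace one entry of the array by fresh random signs. The
examples become null if that entry is one of the unknown entries, and they
remain planted otherwise. Thus $dn$ tests recover the unknown entries.

Finally, given an instance of the noisy $d$-parity problem, put variable $i$ in
column $i$ of a uniformly random row. Fill the rest of the array with fresh
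signs. With probability $d!/d^d$, the set $T$ has one variable in each row, and
the procedure finds it. Repeat this $O_d(1)$ times, and check each candidate on
fresh examples. The correlation with $w$ is $1/2$ for $T$ and $0$ for every
other set.

In total, the rule is run $O_d(n^4)$ times with $m=O_d(n)$. The exponent of the
running time does not depend on $d$.
\end{proof}

For example, take $\alpha=0.1$ and $N=m^2$. A radius bounded independently of
$m$ can then be certified on the benchmark for all networks. Under the parity
conjecture, no valid polynomial-time rule even reaches $o(\sqrt m)$.

\section{Numerical Illustration}\label{sec:num}

Table \ref{tab} evaluates (\ref{eq:upper}) for a correctly specified Gaussian
model, with $K=(2m)^{2m}$. The values of $m$ are the numbers of arcs in square
grids, and the first row has the size of the shortest path experiment in
\cite{BB}. The guarantee covers all networks with $m$ arcs, not only the grid.

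\begin{table}[H]
\centering
\caption{Radii for $\alpha=0.1$, $b=0$ and $\eta=\delta=0.01$.}\label{tab}
\begin{tabular}{||c|c|c||c|c||}
\hline
Grid & $m$ & $N$ & $\sqrt L$, the minimum radius in the sharper bound of \cite{BB}
& Bound (\ref{eq:upper})\\
\hline\hline
$5\times5$ & $40$ & $1500$ & $6.32$ & $3.39$\\ \hline
$10\times10$ & $180$ & $5000$ & $13.42$ & $3.90$\\ \hline
$20\times20$ & $760$ & $10000$ & $27.57$ & $5.39$\\ \hline
\end{tabular}
\end{table}

These are evaluations of a proved bound; we have not run the exponential-time
rule. The constants in our lower bounds are small and have not been optimized,
so those bounds describe orders of growth rather than instances of this size.

\section{Conclusion}

For a radius that must serve all shortest path networks, the dimension term in
the guarantees of Bertsimas and Boucher can be reduced on a Gaussian benchmark
from $m$ to $m\min\{1,\log m/(\alpha N)\}$, and no further, up to constants. No
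reduction by an unbounded factor is possible with polynomially many statistical
queries or, under the parity conjecture, in polynomial time. The same results
hold for minimum spanning trees, because the paths of $G_\tau$ are its spanning
trees and the count of graphs is unchanged. The exact constants remain open, as
does the question of which restricted classes of networks admit efficient rules
with a radius of order $o(\sqrt m)$.

\end{document}
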